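\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Topological Parallax under Noise:\\ Sharp Stability of Homological Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Homological matching} is a criterion, due to Smith, Catanzaro, Angeloro, Patel and Bendich, for deciding whether a trained model shares the geometry of a dataset. Their stability theorem gives up $\kappa$ in each matching scale when the data move by $\kappa$.

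We show that under high-dimensional Gaussian noise the loss is governed by the change in the \emph{noise level}, which can be far smaller than the distance moved. For two independent measurements of the same objects in $\R^n$, the loss is of order $\kappa(n^{-1/2}+q)$, where $q$ is the probability that the model rejects part of some segment between corresponding points. The dataset may have exponentially many points, and the model may be any closed set that does not depend on the noise. Examples show that each term of our bound is needed.

For arbitrary perturbations of data with clearance $b$ in the model, we show that only finitely many directions contribute at first order, and that an undistorted edge acquires distortion at most $\kappa^2/2b$, in place of $2\kappa$. This constant is optimal. None of our results assumes local simplicial matching.
\end{abstract}

\section{Introduction}
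\label{sec:intro}
Let $X$ be a dataset of $N$ points in $V=\R^n$, and let $K\supset X$ be the set of inputs that some trained model accepts. Topological parallax \cite{SCAPB} compares the Rips complex of $X$ built from Euclidean distances with the one built from shortest paths in $K$. Roughly, $X$ and $K$ are $(\lambda,\delta,\omega)$-\emph{homologically matched} when each cycle that is present at scale $\lambda$ and fills in by scale $\delta$ in $V$ also fills in by scale $\omega$ in $K$.

The main theorem of \cite{SCAPB}, their Theorem~5.4, concerns a second dataset $X'$ obtained by moving each point a distance at most $\kappa$ within $K$. Provided that the short edges of $X'$ are undistorted in $K$, matching passes from $X$ to $X'$ with scales
\[
(\lambda-s,\ \delta-s,\ \omega+s),\qquad s=\kappa .
\]
We call $s$ the \emph{loss}. In high dimensions a loss of $\kappa$ is severe: noise of size $t$ in each coordinate has $\kappa\approx t\sqrt n$.

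Our main result, Theorem~\ref{thm:main}, replaces $\kappa$ by a much smaller quantity. Suppose that $X$ and $X'$ are Gaussian measurements of the same points, with root-mean-square errors $\beta$ and $\beta'$ and root-mean-square displacement $\kappa$. Let $q$ be the probability that some segment from a point of $X$ to its partner leaves $K$. For isotropic noise, with probability at least $1-q-p$, matching passes to $X'$ with
\begin{equation}
\label{eq:intro}
s=M|\beta-\beta'|+2\kappa\sqrt{\frac{\log(8/p)}{n}}+7M\kappa\,\frac qp,
\qquad M=1+3\sqrt{\frac{\log(4N/p)}{n}} .
\end{equation}
The first term vanishes for a repeated measurement, and it is at most $M\kappa^2/2\beta$ when independent noise is added to $X$. No regularity of $K$ is required.

Our second result, Theorem~\ref{thm:det}, is deterministic. It removes the bijection and the hypothesis on short edges from the theorem of \cite{SCAPB}. When the points move within balls contained in $K$, it also lowers the loss according to the direction of motion.

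\subsection{Assumptions and Motivation}
As in \cite{SCAPB}, nothing is assumed about how the model was produced.

\begin{defn}[Datasets and Models]
A \emph{model} is a nonempty closed set $K\subset V=\R^n$. It is \emph{solid} if it is the closure of its interior. A \emph{dataset} in $K$ is a list $X=(x_1,\dots,x_N)\in K^N$ with $N\geq2$. We write $d_K(x,y)\in[0,\infty]$ for the infimum of the lengths of paths from $x$ to $y$ in $K$. When finite, it is attained.
\end{defn}

The models in \cite{SCAPB} are solid. Our upper bounds hold for all closed sets, and our examples are solid.

Why should noise be less harmful than a worst-case motion? A random displacement is almost orthogonal to any given direction, so it barely changes a Euclidean distance at first order. The difficulty lies with $d_K$. A model can contain thin walls and narrow tunnels, so $d_K$ need not be Lipschitz for the Euclidean metric, and Gaussian concentration does not apply to it. All we know is that certain straight segments usually lie in $K$. Our key observation is that rotated copies of these segments cross one another, and that the crossings supply the missing Lipschitz bound.

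\subsection{Outline}
Section~\ref{sec:parallax} recalls the parallax complex. Section~\ref{sec:perturbation} estimates the effect of an arbitrary perturbation on one edge. Section~\ref{sec:noise} gives a concentration inequality for geodesic distances in an arbitrary model. Section~\ref{sec:HM} states the two stability theorems, and Section~\ref{sec:interpretation} explains their use. Section~\ref{sec:example} shows by example that they are sharp. The longer proofs are collected in the Supplementary Material.

\subsection{Related Work}
The parallax complex, its interleaving under perturbation, and homological matching all come from Smith et al.\ \cite{SCAPB}. We know of no later improvement of their stability theorem. The use of correspondences in place of bijections is standard; see Chazal, de Silva and Oudot \cite{CdSO}, and Oudot and Waas \cite{OW} for recent results on function-Rips complexes. Arnal, Cohen-Steiner and Divol \cite{ACD} obtain a quadratic improvement of bottleneck stability in a different setting, that of \v{C}ech diagrams of samples from a submanifold of positive reach.

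High-dimensional noise in persistent homology has been analyzed by Hiraoka et al.\ \cite{HIKL}, Damrich et al.\ \cite{DBK} and Sansford et al.\ \cite{SWR}, the last with the same effective dimension that we use. Those analyses rest on concentration of Euclidean distances and inner products, and do not treat shortest paths in a model. The factor $\sqrt n$ between adversarial and random perturbations is familiar for classifiers from Fawzi et al.\ \cite{FMF}, under a curvature condition on the decision boundary. Pairing a worst-case model with noisy data follows the smoothed analysis of Spielman and Teng \cite{ST}.

Section~\ref{sec:perturbation} uses the classical semiconcavity of distance functions \cite{CS}. Section~\ref{sec:noise} builds on the rotation proof of Gaussian concentration due to Maurey and Pisier \cite{Pisier}; see Fresen \cite{Fresen} for other extensions of that inequality. The rotation proof integrates along an arc, whereas our hypothesis concerns only its chord. The quantity $1-q$ is a Gaussian relative of the Beer index of convexity, studied in \cite{BJVW}.

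\section{The Parallax Bi-Complex}
\label{sec:parallax}
All complexes have vertex set $\{1,\dots,N\}$, and homology has coefficients in a fixed field. For an edge $e=\{i,j\}$ put
\[
\rho_V(e)=\tfrac12|x_i-x_j|,\qquad \rho_K(e)=\tfrac12d_K(x_i,x_j),\qquad \eps(e)=\rho_K(e)-\rho_V(e).
\]
We call $\eps(e)$ the \emph{distortion} of $e$. Primes denote the same objects for a second dataset $X'$.

\begin{defn}[Parallax Complex, after \cite{SCAPB}]
\label{def:parallax}
For $\alpha\in\R$ and $\eps\in\R\cup\{\infty\}$, let $R_\alpha$ be the flag complex of the edges with $\rho_V(e)\le\alpha$. Let $P_{\alpha,\eps}$ be the flag complex of the edges with $\rho_K(e)\le\alpha$ and $\eps(e)\le\eps$.\footnote{We measure $\rho_K$ by paths in $K$ and impose the conditions edge by edge, as is done in the proofs of \cite{SCAPB}.}
\end{defn}

This definition makes sense for any two arrays $\rho_V,\rho_K$ indexed by the edges, with entries in $[0,\infty)$ and $[0,\infty]$ respectively. We say that two extended reals \emph{differ by at most $s$} if each is at most the other plus $s$. The next lemma is immediate, and is the content of \cite[Lemmas 3.3 and 3.4]{SCAPB}.

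\begin{lemma}[Interleaving Lemma]
\label{lem:interleave}
If the arrays $(\rho_V,\rho_K)$ and $(\rho'_V,\rho'_K)$ differ by at most $s$ in every entry, then $R_\alpha\subset R'_{\alpha+s}$ and $P_{\alpha,\eps}\subset P'_{\alpha+s,\eps+2s}$. The same holds with the roles exchanged.
\end{lemma}

\section{Perturbation}
\label{sec:perturbation}
This section isolates the part of a perturbation that acts at first order. We say that $X$ has \emph{clearance} $b>0$ if each closed ball $B_b(x_i)$ lies in $K$. For each pair with $2b\le d_K(x_i,x_j)<\infty$, fix one shortest path in $K$. This path is straight for a length $b$ at both ends.

\begin{defn}[Alignment]
Let $U_i$ consist of the unit vectors pointing from $x_i$ to the other data points, together with the directions in which the chosen paths leave $x_i$. Thus $\#U_i\le2(N-1)$. The \emph{alignment} of a perturbation $x_i'=x_i+\xi_i$ is the least $\sigma\geq0$ such that $|\ip{\xi_i}{u}|\le\sigma$ for all $i$ and all $u\in U_i$.
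\end{defn}

If $|\xi_i|\le\kappa$ for all $i$, then $\sigma\le\kappa$. We write
\begin{equation}
\label{eq:Delta}
\Delta=\sqrt{b^2+2b\sigma+\kappa^2}-b\ \le\ \min\Big\{\kappa,\ \sigma+\frac{\kappa^2}{2b}\Big\}.
\end{equation}

\begin{lemma}[Directional Perturbation Lemma]
\label{lem:directional}
Suppose that $X$ has clearance $b$, and that the perturbation has alignment $\sigma$ and satisfies $|\xi_i|\le\kappa\le b$. Then every edge satisfies
\begin{enumerate}
\item[(i)] $\rho'_V(e)\ge\rho_V(e)-\sigma$;
\item[(ii)] $\rho'_K(e)\le\max\{\rho_K(e),b\}+\Delta$;
\item[(iii)] $\eps'(e)\le\eps(e)+\min\big\{2\sigma,\ \kappa\sqrt{2\eps(e)/b}\big\}+\kappa^2/2b$.
\end{enumerate}
In particular, $\sqrt{\eps'(e)}\le\sqrt{\eps(e)}+\kappa/\sqrt{2b}$.
\end{lemma}

These bounds are one-sided, and they point in the directions that homological matching needs. The proof reroutes the two ends of a shortest path.

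\section{Measurement Noise and Crossing Chords}
\label{sec:noise}
A model with adversarial examples has little clearance, so we now drop that assumption. In its place we assume that the data carry noise that the model has not seen.

\begin{defn}[Measurement Pair]
\label{def:pair}
Fix a model $K$, points $m_1,\dots,m_N\in V$, and positive definite matrices $\Sigma_i$ with trace $1$ and operator norm at most $1/\nu$. Let $G_1,\dots,G_N$ be independent $n\times2$ matrices, where $G_i$ has independent $\mathcal N(0,\Sigma_i)$ columns. For $a,a'\in\R^2$ with $\ip{a}{a'}\ge0$, the \emph{measurement pair} $(X,X')$ is
\[
x_i=m_i+G_ia,\qquad x_i'=m_i+G_ia'.
\]
Its \emph{noise levels} are $\beta=|a|$ and $\beta'=|a'|$, and its \emph{displacement} is $\kappa=|a-a'|$. Its \emph{rejection probability} is
\[
q=\Pr\big([x_i,x_i']\not\subset K\text{ for some }i\big).
\]
\end{defn}

Note that $\E|x_i-x_i'|^2=\kappa^2$. The number $\nu$ is an effective dimension, and $\nu=n$ for isotropic noise. Two cases are of particular interest. For a \emph{repeated measurement}, $a=(\beta,0)$ and $a'=(0,\beta)$, so $\beta'=\beta$ and $\kappa=\sqrt2\beta$. For \emph{added noise}, $a=(\beta,0)$ and $a'=(\beta,\kappa)$, so $\beta'-\beta=\sqrt{\beta^2+\kappa^2}-\beta$.

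Two geometric lemmas make up for the irregularity of $K$. The first approximates $d_K$ by metrics defined on all of $V$.

\begin{lemma}[Penalty Lemma]
\label{lem:penalty}
For an integer $k\geq1$, let $d_k$ be the length metric on $V$ with weight $1+k\min\{1,\dist(\cdot,K)\}$. Then $|x-y|\le d_k(x,y)\le(1+k)|x-y|$. If $x\in K$, then $d_k(x,y)\le|x-y|+k|x-y|^2$. On $K\times K$, the metrics $d_k$ increase to $d_K$.
\end{lemma}

The second shows how to travel between nearby points of a circle using only long chords. Fix $\beta>0$ and $0<\varphi\le\pi/2$. The \emph{forward} and \emph{backward} chords at a point of the circle $|y|=\beta$ in $\R^2$ join that point to its rotations by $\varphi$ and $-\varphi$.

\begin{lemma}[Crossing Lemma]
\label{lem:crossing}
Let $y$ lie on this circle, and let $y'$ be its rotation by $\psi\in(0,\varphi]$. The union of the forward chord at $y$ and the backward chord at $y'$ contains a path from $y$ to $y'$ of length at most $\sqrt2\,\beta\psi$.
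\end{lemma}
\begin{proof}
Place $y$ and $y'$ at angles $-\psi/2$ and $\psi/2$. The two chords are mirror images in the horizontal axis, and both cross it. The unit direction of the first has vertical component $\cos\frac{\varphi-\psi}2\ge1/\sqrt2$. So each chord reaches the common crossing point within length $\sqrt2\,\beta\sin(\psi/2)$.
\end{proof}

\begin{defn}[Parallax Statistic]
A \emph{parallax statistic} is a continuous function $\Phi$ of the two arrays $(\rho_V,\rho_K)$, with values in $(-\infty,\infty]$, that is finite and $1$-Lipschitz for the supremum norm on arrays with finite entries. We write $\Phi(X)$ for its value on the arrays of a dataset $X$ in $K$.
\end{defn}

Each single entry $\rho_V(e)$ or $\rho_K(e)$ is an example.

\begin{lemma}[Parallax Concentration Lemma]
\label{lem:concentration}
Let $(X,X')$ be a measurement pair, let $\Phi_1,\dots,\Phi_J$ be parallax statistics, and let $0<p<1$. Put $M=1+3\sqrt{\log(4N/p)/\nu}$. With probability at least $1-q-p$, both datasets lie in $K$, and for every $j$ the values $\Phi_j(X)$ and $\Phi_j(X')$ differ by at most
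\[
M|\beta-\beta'|+\frac\pi2\,\kappa\sqrt{\frac{\log(8J/p)}{\nu}}+2\pi M\kappa\,\frac qp .
\]
For added noise, the last term may be omitted.
\end{lemma}

The proof moves from $a$ to $a'$ along an arc followed by a segment. The three terms come from the radial motion, the angular motion, and the parts of the arc that must be bridged by the Crossing Lemma.

\section{Homological Matching}
\label{sec:HM}
We state homological matching in a form that records the distortion parameter and needs no hypothesis on short edges.

\begin{defn}[Homologically Matched]
\label{def:HM}
For real $\lambda\le\delta$, real $\omega$, and $\eps\in\R\cup\{\infty\}$, we say that $X$ is $(\lambda,\delta,\omega,\eps)$-\emph{homologically matched} [HM] with $K$ if $R_\lambda\subset P_{\omega,\eps}$ and
\[
\ker(HR_\lambda\to HR_\delta)\subset\ker(HR_\lambda\to HP_{\omega,\eps}).
\]
\end{defn}

Definition~5.1 of \cite{SCAPB} is made for $\lambda\le\omega$ under \emph{local simplicial matching}, meaning that every edge of $R_\lambda$ is undistorted. In that case $R_\lambda=P_{\lambda,0}$, and their kernel inclusion says exactly that $X$ is $(\lambda,\delta,\omega,\infty)$-HM. They also take $\delta\leq\omega$ and place $\delta$ above the first distorted edge. We need neither restriction.

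\begin{lemma}[Transfer Lemma]
\label{lem:transfer}
Suppose that $\lambda'\le\delta'$, and that $R'_{\lambda'}\subset R_\lambda$, $R'_{\delta'}\subset R_\delta$ and $P_{\omega,\eps}\subset P'_{\omega',\eps'}$. If $X$ is $(\lambda,\delta,\omega,\eps)$-HM, then $X'$ is $(\lambda',\delta',\omega',\eps')$-HM.
\end{lemma}
\begin{proof}
We have $R'_{\lambda'}\subset R_\lambda\subset P_{\omega,\eps}\subset P'_{\omega',\eps'}$. A cycle of $R'_{\lambda'}$ that bounds in $R'_{\delta'}$ is a cycle of $R_\lambda$ that bounds in $R_\delta$. It therefore bounds in $P_{\omega,\eps}$, and hence in $P'_{\omega',\eps'}$.
\end{proof}

This is the diagram chase of \cite{SCAPB}, carried out on chains. Part (a) of the next theorem is a routine extension of their result, and part (b) improves its scales.

\begin{thm}[Directional Stability]
\label{thm:det}
Let $X$ be $(\lambda,\delta,\omega,\eps)$-HM with $K$, with all four scales non-negative.
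\begin{enumerate}
\item[(a)] If a dataset $X'$ in $K$, of any size, is within $d_K$-Hausdorff distance $\kappa\le\lambda$ of $X$, then $X'$ is $(\lambda-\kappa,\delta-\kappa,\omega+\kappa,\eps+2\kappa)$-HM.
\item[(b)] If $X$ has clearance $b\le\omega$, and $X'$ is a perturbation with $|\xi_i|\le\kappa\le b$ and alignment $\sigma$, then $X'$ is $(\lambda-\sigma,\delta-\sigma,\omega+\Delta,\eps')$-HM, where $\Delta$ is given by \eqref{eq:Delta} and
\[
\eps'=\eps+\min\big\{2\sigma,\ \kappa\sqrt{2\eps/b}\big\}+\frac{\kappa^2}{2b}.
\]
\end{enumerate}
\end{thm}

The condition $b\le\omega$ is automatic in the range of scales used in \cite{SCAPB}, because edges with $\rho_V(e)\le b$ are undistorted. Whenever $\sigma<\kappa$, all three scales $\lambda,\delta,\omega$ change by strictly less than $\kappa$.

\begin{cor}[Random Directions]
\label{cor:random}
In Theorem~\ref{thm:det}(b), let each $\xi_i$ have a rotation-invariant law; independence is not required. With probability at least $1-p$,
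\[
\sigma\le\kappa\sqrt{2\log(4N^2/p)/n}.
\]
Thus the loss in $\lambda$, $\delta$ and $\omega$ is at most $\kappa\sqrt{2\log(4N^2/p)/n}+\kappa^2/2b$.
\end{cor}

Our main theorem needs no clearance.

\begin{thm}[Stability of Homological Matching under Noise]
\label{thm:main}
Let $K$ be any model and $(X,X')$ a measurement pair. Fix non-negative scales $(\lambda,\delta,\omega,\eps)$ with $\lambda\le\delta$, and fix $0<p<1$. Put
\[
s=M|\beta-\beta'|+2\kappa\sqrt{\frac{\log(8/p)}{\nu}}+7M\kappa\,\frac qp,
\qquad M=1+3\sqrt{\frac{\log(4N/p)}{\nu}} .
\]
With probability at least $1-q-p$, both datasets lie in $K$ and
\[
X\text{ is }(\lambda,\delta,\omega,\eps)\text{-HM}\quad\Longrightarrow\quad X'\text{ is }(\lambda-s,\ \delta-s,\ \omega+s,\ \eps+2s)\text{-HM}.
\]
If $\log(8/p)$ is replaced by $\log(8N^2/p)$, then with the same probability all the inclusions of Lemma~\ref{lem:interleave} hold, and the implication holds for all scales at once. For added noise, the last term of $s$ may be omitted.
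\end{thm}

The first assertion is not deduced from an interleaving. We apply Lemma~\ref{lem:concentration} to a single statistic, which measures how far a dataset is from being matched. This is why $N$ is absent from the second term of $s$.

\section{Interpretation and Specification}
\label{sec:interpretation}
The two theorems serve different kinds of reference data. If $X$ is the training set, then $K$ depends on $X$, and Corollary~\ref{cor:random} applies to noise smaller than the clearance. If $X$ is held out, then Theorem~\ref{thm:main} applies, and the model enters the bound only through $q$. Testing whether a segment lies in $K$ is already the basic operation of the algorithms in \cite{SCAPB}.

For example, take a repeated measurement with $\nu=10^5$, $N=10^6$, $p=10^{-2}$ and $q\le10^{-6}$. Then $s<0.018\,\kappa$, while the loss given by \cite{SCAPB} is $\max_i|x_i-x_i'|\approx\kappa$.

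A specification may also ask that persistent features of the data survive in the model: every cycle of $R_\lambda$ that bounds in $P_{\omega,\eps}$ should bound in $R_\delta$. The inclusions provided by Theorem~\ref{thm:main} carry this property to $X'$ as well, at the scales $(\lambda-s,\delta+s,\omega-s,\eps-2s)$. Indeed, $R'_{\lambda-s}\subset R_\lambda$, $P'_{\omega-s,\eps-2s}\subset P_{\omega,\eps}$ and $R_\delta\subset R'_{\delta+s}$.

\section{Example: A Rhombus with One Tunnel}
\label{sec:example}
Four points suffice to test both theorems. Let $n\ge3$, write $z^{(1)},z^{(2)},\dots$ for coordinates, and take
\[
m_1=-4\be_1,\qquad m_2=3\be_2,\qquad m_3=4\be_1,\qquad m_4=-3\be_2 .
\]
Let $T$ be the closed $\frac1{10}$-neighborhood of the four sides of this rhombus. Let $C$ be the open spindle $\{z:\dist(z,\R\be_1)<\frac12(4-|z^{(1)}|)\}$. For $0\le b\le\frac1{10}$ put
\[
K_b=(T\setminus C)\cup B_b(m_1)\cup B_b(m_3)\cup[m_1,m_3].
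\]
In $V$, the cycle around the rhombus is filled by the short diagonal. In $K_b$ it is filled by the long diagonal, which is a tunnel with entrances at distance $b$ from $m_1$ and $m_3$. Hence $\omega$ records the distance from the data to those entrances.

Fix $\lambda=2.75$ and $\delta=3.5$. We say that \emph{the loss exceeds $s$} at $\omega$ if $X$ is $(\lambda,\delta,\omega,\infty)$-HM but $X'$ is not $(\lambda-s,\delta-s,\omega+s,\infty)$-HM.

\begin{prop}[Sharpness]
\label{prop:sharp}
In (a) and (b), let $0<\kappa<b\le\frac1{10}$ and $X=(m_1,\dots,m_4)$. Each statement holds for some solid model in which $X$ has clearance $b$ and is $(\lambda,\delta,4,0)$-HM, and some perturbation with $|\xi_i|\le\kappa$.
\begin{enumerate}
\item[(a)] Given $\sigma\in[0,\kappa]$ and $\Delta'<\Delta$, the alignment is $\sigma$ and $X'$ is not $(\lambda-\sigma,\delta-\sigma,4+\Delta',\infty)$-HM.
\item[(b)] Given $\eps'<\kappa^2/2b$, the dataset $X'$ is not $(\lambda-\kappa,\delta-\kappa,4+\kappa,\eps')$-HM.
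\end{enumerate}
In (c)--(e), let $(X,X')$ be a measurement pair of $m_1,\dots,m_4$ with $\Sigma_i=I/n$. Each statement holds as $n\to\infty$, for some fixed $\omega$ and some sequence of solid models.
\begin{enumerate}
\item[(c)] Given $a,a'$ with $\beta<\beta'\le\frac1{20}$, and $0\le s<\beta'-\beta$, the probability $q$ is exponentially small and the loss exceeds $s$ with probability $1-o(1)$.
\item[(d)] Given a repeated measurement with $\beta=\frac1{20}$, and $t>0$, the probability $q$ is exponentially small and the loss exceeds $t\kappa/\sqrt n$ with probability at least $\frac12\Pr(g>2\sqrt2\,t)-o(1)$. Here $g$ is standard normal.
\item[(e)] Given the same repeated measurement and a small enough $\theta>0$, eventually $q\le\theta$ and the loss exceeds $\theta\kappa/12$ with probability at least $\frac15$.
\end{enumerate}
\end{prop}

Parts (c), (d) and (e) match the three terms of \eqref{eq:intro}. The leading coefficient of $|\beta-\beta'|$ is optimal, since $M\to1$. The second term has the right order in both $n$ and $p$, and the third has the right order in $q$ for fixed small $p$. Part (c) with $\beta=0$ shows that, with neither clearance nor unseen noise in $X$, even a Gaussian perturbation can cost the full $\kappa$.

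\section*{Limitations}
The loss $\kappa$ of \cite{SCAPB} cannot be lowered for all perturbations, by Proposition~\ref{prop:sharp}(a) with $\sigma=\kappa$. Our gains come from the direction or the randomness of the perturbation. Theorem~\ref{thm:main} assumes Gaussian noise independent of the model, and it compares measurements of the same underlying points. Its parameter $q$ concerns all $N$ segments together, so it can grow with $N$. We do not claim that the factor $1/p$ or the logarithms of $N$ are optimal. The model is held fixed throughout.

\appendix
\section{Supplementary Material: Formal Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:directional}]
Let the edge have endpoints $x,y$, moved to $x'=x+\xi$ and $y'=y+\zeta$. Write $d=|x-y|$ and $D=d_K(x,y)$, and likewise $d'$ and $D'$. If $d=0$ then (i) is trivial. Otherwise put $w=(y-x)/d$. Then
\begin{equation}
\label{eq:convex}
d'\ge\ip{y'-x'}{w}=d+\ip{\zeta-\xi}{w}\ge d-2\sigma,
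\end{equation}
which is (i). For (ii) and (iii) we may assume $D<\infty$. Since $|v|\le(|v|^2+b^2)/2b$ for every vector $v$, all unit vectors $u$ and all $|\xi|\le\kappa$ satisfy
\begin{equation}
\label{eq:concave}
|bu-\xi|\le b-\ip{u}{\xi}+\kappa^2/2b .
\end{equation}

\emph{Case $D\ge2b$.} Let $u$ and $\tilde u$ be the directions in which the chosen path leaves $x$ and $y$. Keep the part of the path between $x+bu$ and $y+b\tilde u$, and join its ends to $x'$ and $y'$ by segments inside the two balls. This gives
\[
D'\le|bu-\xi|+(D-2b)+|b\tilde u-\zeta| .
\]
Each of the two norms is at most $b+\Delta$, which proves (ii). By \eqref{eq:convex} and \eqref{eq:concave},
\begin{equation}
\label{eq:excess}
D'-d'\le D-d+\ip{w-u}{\xi}-\ip{w+\tilde u}{\zeta}+\kappa^2/b .
\end{equation}
The two inner products contribute at most $4\sigma$. For the other bound, project the original path onto $w$ to get $d\le b\ip uw+(D-2b)-b\ip{\tilde u}{w}$. This rearranges to
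\[
\tfrac b2\big(|w-u|^2+|w+\tilde u|^2\big)\le D-d=2\eps(e).
\]
By Cauchy--Schwarz, the inner products in \eqref{eq:excess} contribute at most $2\kappa\sqrt{2\eps(e)/b}$. Halving \eqref{eq:excess} proves (iii).

\emph{Case $D<2b$.} The midpoint of $x$ and $y$ lies in both balls. Its distance to each of $x',y'$ is at most $\sqrt{d^2/4+d\sigma+\kappa^2}\le b+\Delta$, which proves (ii).

For (iii) it suffices to show $D'-d'\le\kappa^2/b$. We may assume that $v=y'-x'$ is nonzero. Since $|v+\xi-\zeta|=d<2b$, there are $t>1$ and a unit vector $u$ with $tv+\xi-\zeta=2bu$. Put $v_1=(bu-\xi)/t$ and $v_2=(bu+\zeta)/t$, so that $v_1+v_2=v$. The point $x'+v_1=y'-v_2$ lies on $[x',x+bu]$ and on $[y',y-bu]$, hence in both balls. Therefore, by \eqref{eq:concave},
\begin{align*}
D'-d'&\le|v_1|+|v_2|-\ip vu\\
&=\frac1t\Big(|bu-\xi|-b+\ip u\xi+|bu+\zeta|-b-\ip u\zeta\Big)\le\frac{\kappa^2}{b}.
\end{align*}

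The last assertion follows from $\eps+\kappa\sqrt{2\eps/b}+\kappa^2/2b=(\sqrt\eps+\kappa/\sqrt{2b})^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
The lower bound holds because the weight is at least $1$. Both upper bounds come from the straight segment. The weight increases with $k$ and equals $1$ on $K$, so $d_k\le d_{k+1}\le d_K$ on $K\times K$.

Suppose that $x,y\in K$ and $D=\sup_kd_k(x,y)<\infty$. Choose constant-speed paths $\gamma_k:[0,1]\to V$ from $x$ to $y$ of weighted length at most $D+1/k$. By Arzel\`a--Ascoli, a subsequence converges uniformly to a path $\gamma$ of length at most $D$. Suppose that some point of $\gamma$ is farther than $2r$ from $K$, with $0<r<1$. Then for large $k$ in the subsequence, $\gamma_k$ spends length at least $r$ at distance at least $r$ from $K$. Its weighted length is at least $kr^2$, a contradiction. So $\gamma$ lies in $K$, and $d_K(x,y)\le D$.
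\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
We may assume $\kappa>0$ and, by symmetry, $\beta\le\beta'$.

\emph{Step 1: a path in the plane.}
Let $c$ be the last point of the segment $[a,a']$ with $|c|\le\beta$. Then $|c|=\beta$, and by convexity the norm is non-decreasing along $[c,a']$. Since $\ip ac\ge0$, we can orient the plane so that $c$ is the rotation of $a$ by an angle $\varphi\in[0,\pi/2]$; take $\varphi=0$ if $c=a$.

Let $\Gamma:[0,L]\to\R^2$ follow, at unit speed, the circular arc from $a$ to $c$ and then the segment $[c,a']$. The arc occupies $[0,L_0]$, where $L_0=\beta\varphi$. An arc of angle at most $\pi/2$ is at most $\pi/(2\sqrt2)$ times as long as its chord, so
\begin{equation}
\label{eq:L}
L\le\frac{\pi}{2\sqrt2}\,\kappa .
\end{equation}
For $r>0$ we have $\Gamma(r)\ne0$, and we split the velocity into parts $\dot\Gamma^\parallel$ and $\dot\Gamma^\perp$ parallel and perpendicular to $\Gamma(r)$. Because $|\Gamma|$ is non-decreasing, $\int_0^L|\dot\Gamma^\parallel|\,dr=\beta'-\beta$. Put
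\[
Z(r)=\big(m_i+G_i\Gamma(r)\big)_{i=1}^N\in V^N,
\]
so that $Z(0)=X$ and $Z(L)=X'$.

\emph{Step 2: three events.}
Call $S\subset\R^2$ \emph{accepted} if $m_i+G_iS\subset K$ for all $i$. Let $E_1$ be the event that $[a,a']$ is accepted, so $\Pr(E_1)=1-q$.

Multiplying all the $G_i$ on the right by a rotation does not change their joint law. Hence each rotated copy of $[a,c]$ is accepted with probability at least $1-q$. Let $B$ be the set of $r\in(0,L_0)$ for which at least one of the forward and backward chords at $\Gamma(r)$ is not accepted. This set is open because $K$ is closed. By Fubini's theorem its length satisfies $\E|B|\le2qL$. By Markov's inequality, the event $E_2=\{|B|\le4qL/p\}$ has probability at least $1-p/2$.

Let $E_3$ be the event that every operator norm $\|G_i\|$ is at most $M$. We use two standard facts about a standard Gaussian matrix $W$ \cite[Propositions 10.1 and 10.3]{HMT}. First, $\E\|SWT\|\le\|S\|\|T\|_F+\|S\|_F\|T\|$ for fixed matrices $S,T$. Second, a function of $W$ that is $\Lambda$-Lipschitz for the Frobenius norm exceeds its mean by $\Lambda u$ with probability at most $e^{-u^2/2}$. Writing $G_i=\Sigma_i^{1/2}W$ and $\ell=\log(4N/p)>2$, we get
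\[
\Pr\Big(\|G_i\|>1+\sqrt{2/\nu}+\sqrt{2\ell/\nu}\Big)\le e^{-\ell}.
\]
The threshold is at most $M$, so $\Pr(E_3)\ge1-p/4$.

\emph{Step 3: Lipschitz approximation.}
Fix one statistic $\Phi$. For $z\in V^N$, let $f_k(z)$ be its value on the arrays $\frac12|z_i-z_j|$ and $\frac12d_k(z_i,z_j)$. By Lemma~\ref{lem:penalty} and the triangle inequality,
\begin{equation}
\label{eq:lip}
|f_k(z)-f_k(z')|\le\max_id_k(z_i,z_i'),
\end{equation}
and $f_k\to\Phi$ pointwise on $K^N$. In particular $f_k$ is Lipschitz on $V^N$.

Let $F_k=(F_{k,1},\dots,F_{k,N})$ equal $\nabla f_k$ at the points of $K^N$ where $f_k$ is differentiable, and $0$ elsewhere. At such a point, \eqref{eq:lip} and the bound $d_k(x,y)\le|x-y|+k|x-y|^2$ show that the derivative in the direction $(v_i)$ is at most $\max_i|v_i|$. Therefore
\begin{equation}
\label{eq:grad}
\sum_i|F_{k,i}(z)|\le1\qquad\text{for all $z$ and all $k$.}
\end{equation}

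\emph{Step 4: the angular motion.}
Define
\[
Y_k(r)=\sum_i\ip{F_{k,i}(Z(r))}{G_i\dot\Gamma^\perp(r)},\qquad A_k=\frac1L\int_0^L|Y_k(r)|\,dr .
\]
Since $\dot\Gamma^\perp(r)$ is orthogonal to $\Gamma(r)$, the vectors $G_i\dot\Gamma^\perp(r)$ are independent of each other and of $Z(r)$. Their covariances are $|\dot\Gamma^\perp(r)|^2\Sigma_i$. So, given $Z(r)$, the variable $Y_k(r)$ is a centered Gaussian, with variance at most $1/\nu$ by \eqref{eq:grad}. Jensen's inequality gives $\E e^{uA_k}\le2e^{u^2/2\nu}$ for $u>0$, and hence $\Pr(A_k>t)\le2e^{-\nu t^2/2}$.

Take $t=\sqrt{2\log(8J/p)/\nu}$. By Fatou's lemma, $\Pr(\liminf_kA_k>t)\le p/4J$. Let $E_4$ be the event that $\liminf_kA_k\le t$ for each of the $J$ statistics. Then $\Pr(E_4)\ge1-p/4$.

\emph{Step 5: summing the changes.}
For each $r>0$, the point $Z(r)$ has a density on $V^N$. By the theorems of Rademacher and Fubini, almost surely every $f_k$ is differentiable at $Z(r)$ for almost every $r$. Assume this, and assume $E_1,\dots,E_4$, which together have probability at least $1-q-p$.

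If $r\notin B$, then $\Gamma(r)$ lies on an accepted segment, so $Z(r)\in K^N$. For almost every such $r$, the chain rule and \eqref{eq:grad} give
\[
\Big|\frac{d}{dr}f_k(Z(r))\Big|\le M|\dot\Gamma^\parallel(r)|+|Y_k(r)| .
\]

Now let $(r,r')$ be a component of $B$. The forward chord at $\Gamma(r)$ is accepted: either $r\in(0,L_0)\setminus B$, or $r=0$ and the chord is $[a,c]$. In the same way the backward chord at $\Gamma(r')$ is accepted. By Lemma~\ref{lem:crossing}, an accepted path of length at most $\sqrt2(r'-r)$ joins $\Gamma(r)$ to $\Gamma(r')$. Its image under $y\mapsto m_i+G_iy$ is a path in $K$ at most $M$ times as long. So \eqref{eq:lip} gives
\[
|f_k(Z(r'))-f_k(Z(r))|\le\sqrt2\,M(r'-r).
\]

The function $f_k\circ Z$ is Lipschitz. Its total change is thus the integral of its derivative over $[0,L]\setminus B$ plus the sum of its changes across the components of $B$. We obtain
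\[
|f_k(X')-f_k(X)|\le M(\beta'-\beta)+LA_k+\sqrt2\,M|B| .
\]
Let $k\to\infty$ along a subsequence that realizes $\liminf_kA_k$. As $X,X'\in K^N$, the values $\Phi(X)$ and $\Phi(X')$ differ by at most $M(\beta'-\beta)+Lt+4\sqrt2\,MLq/p$. Substituting \eqref{eq:L} gives the stated bound. For added noise we have $c=a$, so $B$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(a) At non-negative scales, repeating a point in the list does not affect Definition~\ref{def:HM}. Indeed, in each of the three complexes the copy is adjacent to the original and has the same other neighbors. So the condition $R_\lambda\subset P_{\omega,\eps}$ is unchanged. Sending the copy to the original is a simplicial retraction that is contiguous to the identity and commutes with the inclusions. It therefore identifies the kernels.

Now list all pairs $(x,x')$ of points of $X$ and $X'$ with $d_K(x,x')\le\kappa$. This writes both datasets, with repetitions, over a common index set. By the triangle inequality, their arrays differ by at most $\kappa$ in each entry. Lemmas~\ref{lem:interleave} and~\ref{lem:transfer} finish the proof.

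(b) Lemma~\ref{lem:directional}(i) gives $R'_{\alpha-\sigma}\subset R_\alpha$ for all $\alpha$. Since $b\le\omega$, parts (ii) and (iii) give $P_{\omega,\eps}\subset P'_{\omega+\Delta,\eps'}$. Apply Lemma~\ref{lem:transfer}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
A uniform unit vector $v$ in $\R^n$ satisfies $\Pr(\ip vu>t)\le e^{-nt^2/2}$ for every unit vector $u$ and $t\geq0$ \cite[Lemma 2.2]{Ball}. Condition on $|\xi_i|$ and sum over both signs, all $i$, and all $u\in U_i$. This gives $\Pr(\sigma>\kappa t)\le4N^2e^{-nt^2/2}$. The last claim follows from \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\kappa=0$ then $X=X'$, so assume $\kappa>0$. Definition~\ref{def:HM} and Lemma~\ref{lem:transfer} refer only to the complexes, so they apply to arbitrary arrays. Define
\[
\Phi(\rho_V,\rho_K)=\inf\{t\in\R:\text{the arrays are }(\lambda-t,\delta-t,\omega+t,\eps+2t)\text{-HM}\}.
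\]
By Lemma~\ref{lem:transfer}, the condition persists when $t$ increases. It holds for $t>\delta$, since both Rips complexes then have no edges. It fails for very negative $t$, since $R_{\lambda-t}$ then has every edge and $P_{\omega+t,\eps+2t}$ has none. So $\Phi$ is finite and at most $\delta$.

By Lemmas~\ref{lem:interleave} and~\ref{lem:transfer}, $\Phi$ is $1$-Lipschitz. Only values $t\le\delta+1$ matter in the infimum, so $\Phi$ is unchanged when $\rho_K$ is replaced by $\min\{\rho_K,\omega+\delta+2\}$. Hence $\Phi$ is also continuous at arrays with infinite entries, and it is a parallax statistic.

Apply Lemma~\ref{lem:concentration} with $J=1$. The bound there is strictly less than $s$, because $\pi/2<2$ and $2\pi<7$. If $X$ is $(\lambda,\delta,\omega,\eps)$-HM, then $\Phi(X)\le0$. On the event of the lemma we then have $\Phi(X')<s$, so $X'$ satisfies the condition at $t=s$.

For the second assertion, apply Lemma~\ref{lem:concentration} to the $J=N(N-1)$ statistics $\rho_V(e)$ and $\rho_K(e)$. Then use Lemmas~\ref{lem:interleave} and~\ref{lem:transfer}.
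\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We first work with closed models, and make them solid at the end.

\emph{Geometry of the rhombus.}
Put $o_1=(-4+b)\be_1$ and $o_3=(4-b)\be_1$, and call the open segment between them the tunnel. The rest of $K_b$ is a closed subset of $T$. So an injective path in $K_b$ with ends outside the tunnel either avoids the tunnel or runs through all of it.

Let $K\subset K_b$ be closed and contain the four sides and $[m_1,m_3]$. Let $Y=(y_1,\dots,y_4)$ lie in $K$, outside the tunnel, with $|y_i-m_i|\le\frac1{10}$. Put
\[
h(Y)=4-b+\tfrac12\big(|y_1-o_1|+|y_3-o_3|\big)\in[3.9,\,4.1].
\]
On $T$ we have $3|z^{(1)}|+4|z^{(2)}|\ge11.5$. A path in $T$ from $y_1$ to $y_3$ meets $\{z^{(1)}=0\}$, so its length is at least $2\sqrt{4^2+2.8^2}-0.2>9$. A path in $T$ from $y_2$ to $y_4$ meets $\{z^{(2)}=0\}$, so its length is at least $2\sqrt{3^2+3.8^2}-0.2>9$. A path from $y_2$ to $y_4$ through the tunnel is also longer than $9$, as is a path from $y_1$ to $y_3$ that takes the tunnel backwards. Therefore
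\begin{equation}
\label{eq:diag}
\rho_K(\{2,4\})>4.5,\qquad\rho_K(\{1,3\})\ge h(Y).
\end{equation}

We use two criteria.
\begin{enumerate}
\item[(F)] If $2.6\le\lambda'\leq\delta'$, $\delta'\ge3.1$, and $P_{\omega',\eps'}$ contains neither diagonal, then $Y$ is not $(\lambda',\delta',\omega',\eps')$-HM. Indeed, the $4$-cycle lies in $R_{\lambda'}$ and bounds in $R_{\delta'}$, while $P_{\omega',\eps'}$ has no triangles. By \eqref{eq:diag}, this applies whenever $\omega'<h(Y)$.
\item[(S)] If the segments $[y_i,m_i]$, $[y_1,o_1]$ and $[y_3,o_3]$ lie in $K$, then $Y$ is $(\lambda,\delta,\omega,\infty)$-HM for all $\omega\ge h(Y)$. Indeed, $R_\lambda$ is exactly the $4$-cycle, the sides have $\rho_K\le2.6$, and the long diagonal has $\rho_K=h(Y)$.
\end{enumerate}

\emph{Parts (a) and (b).}
In $K_b$, the dataset $X=(m_i)$ has clearance $b$. Its sides and long diagonal are undistorted, so it is $(\lambda,\delta,4,0)$-HM. Take $\xi_2=\xi_4=0$ and
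\[
\xi_1=\tau\be_1+\sqrt{\kappa^2-\tau^2}\,\be_3,\qquad\xi_3=-\tau\be_1+\sqrt{\kappa^2-\tau^2}\,\be_3 .
\]
All shortest paths from $m_1$ or $m_3$ to other data points are straight, so the alignment is $|\tau|$. For $\tau=-\sigma$ we get $h(X')=4+\Delta$, and (F) gives (a). For $\tau=\kappa^2/2b$ we get $h(X')=4$ and $\rho'_V(\{1,3\})=4-\kappa^2/2b$. The long diagonal then has distortion at least $\kappa^2/2b$, and (F) gives (b).

\emph{Parts (c) and (d).}
Use $K_0$. Outside an event of exponentially small probability, each $G_i$ has singular values in $[0.9,1.1]$ and satisfies $|G_i^{\mathsf T}\be_1|\le0.1$. Then every point $m_i+G_iy$ with $|y|\le\frac1{20}$ lies in $T\setminus C$. So $q$ is exponentially small, and (S) applies to $X$.

In probability, $h(X)\to4+\beta$ and $h(X')\to4+\beta'$. Choosing $\omega$ strictly between $4+\beta$ and $4+\beta'-s$ proves (c). For a repeated measurement, $h(X)$ and $h(X')$ are independent. By the central limit theorem, $2\sqrt n\,(h-4-\beta)/\beta$ is asymptotically standard normal for each of them. Choosing $\omega=4+\beta$ proves (d), since $\kappa=\sqrt2\beta$.

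\emph{Part (e).}
Take $b=\frac1{10}=2\beta$. Obtain $K$ from $K_b$ by removing a thin wall with a round hole, namely the open set
\[
\{z:\ |z^{(1)}+4|<1/n,\ \ \dist(z,\R\be_1)>(1-\theta)\beta\}.
\]
Below, $o(1)$ refers to convergence in probability. Write the first coordinates of $x_1$ and $x_1'$ as $-4+\beta g/\sqrt n$ and $-4+\beta g'/\sqrt n$, with $g,g'$ independent standard normals. The polar angle $\psi$ of $(|g|,|g'|)$ is uniform on $[0,\pi/2]$ and independent of their signs.

With probability tending to $1$, we have $|g|,|g'|>n^{-1/4}$, and the only possible rejection is that of $[x_1,x_1']$ by the wall. This segment meets the slab $|z^{(1)}+4|<1/n$ only if $gg'<0$. It then does so in a piece of length $o(1)$, whose distance from the axis is $\beta/(\cos\psi+\sin\psi)+o(1)$. Hence
\[
q\to\tfrac1\pi\arcsin\big((1-\theta)^{-2}-1\big)=\tfrac2\pi\theta+O(\theta^2),
\]
and the limit is less than $\theta$ for small $\theta$.

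Consider the event $g>0>g'$, which has probability $\frac14$. On this event, with probability tending to $1$, criterion (S) applies to $X$, and $h(X)=h_0+o(1)$ with $h_0=4-b+\sqrt{b^2+\beta^2}$. A path in $K$ from $x_1'$ to $o_1$ must cross $\{z^{(1)}=-4\}$ at some distance $r\le(1-\theta)\beta$ from $m_1$. Its length is at least $\beta-r+\sqrt{r^2+b^2}-o(1)$. The function $\sqrt{r^2+b^2}-r$ has slope below $-\frac12$ on $[0,\beta]$, so this length is at least $\sqrt{\beta^2+b^2}+\theta\beta/2-o(1)$. Thus
\[
\rho'_K(\{1,3\})\ge h_0+\theta\beta/4-o(1).
\]
Take $\omega=h_0+\theta\beta/16$. Since $\theta\kappa/12<\theta\beta/8$, criterion (F) shows that the loss exceeds $\theta\kappa/12$ with probability at least $\frac14-o(1)$.

\emph{Solid models.}
Replace $K$ by its closed $\eta$-neighborhood $K^\eta$, which is solid and contains $K$ in its interior. This preserves clearance, the alignments computed above, and the matching of $X$. It does not increase $q$. On $K\times K$ we have $d_k/(1+k\eta)\le d_{K^\eta}\le d_K$, so $d_{K^\eta}\to d_K$ pointwise as $\eta\to0$, by Lemma~\ref{lem:penalty}. The absence of the two diagonals in (F) is expressed by strict lower bounds on $\rho'_K$, so it persists for small $\eta$. In (c)--(e), choose $\eta$ for each $n$ so that it persists outside an event of probability $1/n$.
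\end{proof}

\end{document}
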